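# Size-independent convergence rates for distributed dual proximal minimization with randomly placed agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many iterations the distributed dual proximal algorithm needs on a convex constraint-coupled problem with very many agents. The local problems are arbitrary, but are assigned to the nodes at random. On every uniformly connected, time-varying, directed network with doubly stochastic weights bounded below, the expected cost error and constraint violation per agent are $O(K^{-1/4})$ after $K$ suitably tuned iterations. The bound does not depend on the number of agents. Its exponent cannot be improved by any linear protocol whose coefficients do not depend on the particular network, whatever its memory. A similar bound, with an additional term that vanishes for large networks, holds for the dual error of the local multipliers. On large three-dimensional tori this dual error is $O(K^{-1/2})$, whereas that of the subgradient counterpart, with constant or polynomial step-sizes, can be of order $K^{-1/4}$ for high-dimensional problems and unfavorable tie-breaking.**

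***Index Terms*—Distributed optimization, large-scale systems, proximal algorithms, time-varying networks**

## I. Introduction

In this paper, we consider $N$ agents that share finitely many resources and want to minimize the sum of their private convex costs (*Constraint-Coupled Problem* – CCP). They can only exchange price estimates with their neighbors in a time-varying network. Distributed methods are meant for systems, such as fleets of electric vehicles, that are too large to be coordinated centrally. We therefore ask whether the number of iterations needed for a given accuracy per agent has to grow with $N$.

The basic methods were developed for problems with a common decision variable (*Decision-Coupled Problems* – DCPs). They combine averaging with a subgradient step [2] or a proximal step [3]. Their counterparts for CCPs are the dual subgradient method [4] and the dual proximal algorithm of Falsone and Prandini [1]. The latter converges without smoothness on time-varying directed networks, but no rate is proved in [1]. Its vanishing step-size is described there as a cause of slow convergence. In simulations it is about as fast as [4], with less oscillating multipliers.

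The rates available for nonsmooth DCPs deteriorate with the size of the network or with its inverse spectral gap [5]. This dependence can be confined to a transient [6], but it is unavoidable in the worst case, on both fixed [7] and time-varying networks [8]. Methods for CCPs with constant step-size, such as [9]–[11], cannot remove it either. If the suppliers occupy one half of a ring and the consumers the other, every algorithm needs a number of iterations proportional to $N$ (Remark 1).

That example aligns the data with the network. Better behavior is known in some settings without such an alignment. The closest work is [12], where the averaging of independent values on a fixed undirected graph is shown to be governed by its spectral dimension. Size-independent rates for smooth, strongly convex learning with a common optimum are given in [13]. Randomly split data are studied in [14], [15], with optimization bounds that still involve the spectral gap. We are not aware of a size-independent guarantee for nonsmooth CCPs or DCPs on general time-varying networks.

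We give such a guarantee for the algorithm in [1], without modifying it. Our only additional assumption is that the local problems are assigned to the nodes at random. The main results, summarized in Table I, are as follows.

1. The expected primal error per agent is $O(K^{-1/4})$ on every network allowed in [1]. The constant depends on the connectivity period, the smallest weight and two problem scales, but not on $N$ or on any dimension.
2. The exponent $1/4$ is optimal among linear protocols whose coefficients do not depend on the particular network. In this class, which includes tracking and momentum schemes, the algorithm in [1] thus has the best possible rate for large systems.
3. The local multipliers are, on average, nearly optimal for the *global* dual problem, up to a term of order $N^{-1/2}$. This holds even when each agent has heard from a vanishing fraction of the others. The result also applies to unconstrained Lipschitz DCPs.
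4. For this dual error, the proximal step can be quadratically faster than the subgradient step. On large three-dimensional tori it needs $O(\varepsilon^{-2})$ iterations, against order $\varepsilon^{-4}$ for the subgradient method with standard step-sizes, in the worst case over dimensions and tie-breaking rules.

TABLE I. Order of the expected error after $K$ iterations. The network quantity $\Gamma$ is defined in (3). Dual upper bounds carry an additional $N^{-1/2}$.

| Network | Algorithm of [1], primal and dual | Lower bound |
|---|---|---|
| Connected, time-varying, directed | $K^{-1/4}$ | $K^{-1/4}$ (primal, every linear protocol) |
| Fixed, symmetric | $\sqrt{\Gamma(K)/K}$ | $\sqrt{\Gamma(K)/(K\log K)}$ (primal, [1] with constant step) |
| 2-D torus | $\sqrt{\log K/K}$ | – |
| 3-D torus | $K^{-1/2}$ | $K^{-1/4}$ (dual, subgradient method) |

Results 3 and 4 draw on statistical learning. The former uses algorithmic stability [16], [17]. The latter adapts to networks the overfitting constructions in [18]–[20], where [19] proves an $\varepsilon^{-4}$ bound for centralized gradient descent.

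Section II states the problem. Section III describes the network and gives the rates and the lower bounds. Section IV compares the proximal and subgradient steps on an example, and Section V concludes. The proofs are in the Appendix.

## II. Constraint-Coupled Optimization

We consider $N\ge2$ agents and the program

$$
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^N A_ix_i=b,\quad x_i\in X_i, \tag{$\mathcal P$}
$$

where $f_i:\mathbb R^{n_i}\to\mathbb R$, $X_i\subset\mathbb R^{n_i}$, $A_i\in\mathbb R^{p\times n_i}$ and $b\in\mathbb R^p$. We call $(f_i,X_i,A_i)$ the *local problem* of agent $i$.

**Assumption 1** (Convexity and compactness). *Every $f_i$ is convex, and every $X_i$ is convex and compact.* □

The Lagrangian is $L(x,\lambda)=\sum_i f_i(x_i)+\lambda^\top(\sum_iA_ix_i-b)$. The dual problem, divided by $N$, is

$$
\max_{\lambda\in\mathbb R^p}\ \Phi(\lambda)=\frac1N\sum_{i=1}^N\varphi_i(\lambda),\qquad \varphi_i(\lambda)=\min_{x_i\in X_i}f_i(x_i)+\lambda^\top\big(A_ix_i-\tfrac bN\big). \tag{$\mathcal D$}
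$$

**Assumption 2** (Optimal solutions and scales). *Problems $\mathcal P$ and $\mathcal D$ have optimal solutions $x^\star$ and $\lambda^\star$. The positive numbers $R$, $\sigma$ and $G$ satisfy*

$$
\|\lambda^\star\|\le R,\qquad \frac1N\sum_{i=1}^N\big\|A_ix_i^\star-\tfrac bN\big\|^2\le\sigma^2,\qquad \max_i\max_{x_i\in X_i}\big\|A_ix_i-\tfrac bN\big\|\le G.\quad\square
$$

By the minimax theorem, the optimal cost is $f^\star=N\Phi(\lambda^\star)$. Each $\varphi_i$ is concave and $G$-Lipschitz. The scale $R$ bounds a price, while $\sigma$ and $G$ refer to the consumption of a single agent, so none of them has to grow with $N$.

For local decisions $\hat x_i\in X_i$ and local multipliers $\hat\lambda_i$, we define the primal and dual errors per agent as

$$
\begin{aligned}
\varepsilon^{\rm p}&=\frac1N\Big|\sum_if_i(\hat x_i)-f^\star\Big|+\frac RN\Big\|\sum_iA_i\hat x_i-b\Big\|,\\
\varepsilon^{\rm d}&=\frac1N\sum_i\big(\Phi(\lambda^\star)-\Phi(\hat\lambda_i)\big).
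\end{aligned}\tag{1}
$$

In $\varepsilon^{\rm d}$, each agent's multiplier is evaluated on the dual function of the whole system.

## III. Dual Proximal Algorithm in Large Networks

We first specify the network model. We then recall the algorithm, state its rates, and show in what sense they are optimal.

### A. Distributed Computation Framework

At iteration $k$, agent $i$ gives weight $w_{ij,k}\ge0$ to the message of agent $j$. The link $(i,j)$ is *active* if $w_{ij,k}>0$. We write $W_k=[w_{ij,k}]$ and fix an integer $T\ge1$.

**Assumption 3** (Network weights). *Every $W_k$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $\eta>0$.* □

**Assumption 4** (Random placement). *The sequence $\{W_k\}$ and a list of $N$ local problems are fixed arbitrarily. The problems are then assigned to the agents, once and for all, by a uniformly random permutation.* □

**Assumption 5** (Connectivity). *The links active during any $T$ consecutive iterations form a connected graph when directions are ignored.* □

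Assumptions 3 and 5 follow from those in [1]. All expectations below refer to the permutation in Assumption 4. By conditioning, that assumption covers i.i.d. local problems drawn independently of the network, as in randomly generated vehicle fleets [21]. It also covers fixed local problems on a random network whose law is invariant under relabeling, such as the random graph simulated in [1].

**Remark 1** (Worst-case placement). *Assumption 4 cannot simply be dropped. Take a ring with $N$ divisible by 8, and let $f_i=(x_i-a_i)^2/2$, $X_i=[-1,1]$, $A_i=1$, $b=0$ and $R=\sigma=1$. If all $a_i=1$, then $x^\star=0$. If $a_i=1$ on one half of the ring and $a_i=-1$ on the other, then $x^\star=a$. Within $N/8$ iterations, $N/4$ agents cannot distinguish the two cases. Since $\varepsilon^{\rm p}\ge\|\hat x-x^\star\|^2/(2N)$, any algorithm has error at least $1/32$ in one of them.* □

The network enters our bounds through the positive semidefinite matrices

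$$
\mathcal L_k=I-\frac1{2T}\sum_{u=k}^{k+T-1}(W_u+W_u^\top). \tag{2}
$$

Let $0=\nu_{1,k}\le\dots\le\nu_{N,k}$ be the eigenvalues of $\mathcal L_k$. For $\tau\ge1$, define

$$
\Gamma(\tau)=\sup_{k\ge0}\ \frac1N\sum_{j=2}^N\frac1{\nu_{j,k}+1/\tau},\qquad \kappa=\frac{4T^2}{\eta}. \tag{3}
$$

Since $\Gamma$ averages over the whole spectrum, it can stay bounded while the spectral gap tends to zero. The following estimates are of a standard type in the theory of random walks, see, e.g., [22].

**Proposition 1** (Size-independent network bounds). *Under Assumptions 3 and 5, $\Gamma(\tau)\le\sqrt{2T\tau/\eta}$. If each graph in Assumption 5 contains a spanning torus $\mathbb Z_n^d$ with $n\ge3$, then $\Gamma(\tau)\le(2T/\eta)(9+\log\tau)$ for $d=2$, and $\Gamma(\tau)\le2T/\eta$ for $d=3$.* □

### B. Algorithm and Convergence Rates

Algorithm 1 is the method of [1], started from zero multipliers. The step-sizes $c_k>0$ are deterministic, and $S_K=\sum_{k<K}c_k$.

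---

**Algorithm 1** Distributed dual proximal algorithm [1], agent $i$

1. $\lambda_{i,0}=0$
2. **For** $k=0,\dots,K-1$ **do**
3. $\qquad\ell_{i,k}=\sum_jw_{ij,k}\lambda_{j,k}$
4. $\qquad x_{i,k+1}\in\operatorname{argmin}_{x_i\in X_i}\ f_i(x_i)+\ell_{i,k}^\top A_ix_i+\frac{c_k}2\|A_ix_i-\frac bN\|^2$
5. $\qquad\lambda_{i,k+1}=\ell_{i,k}+c_k\big(A_ix_{i,k+1}-\frac bN\big)$
6. **Return** $\hat x_i=\sum_{k<K}c_kx_{i,k+1}/S_K$ and $\hat\lambda_i=\sum_{k<K}c_k\lambda_{i,k+1}/S_K$

---

Removing the quadratic term from Step 4 gives the *subgradient method*, which is the method of [4] for equality constraints.

Let $K\ge T$. Choose any positive $\tau_0,\dots,\tau_{K-1}$ with $\sum_{k<K}1/\tau_k\le1$, for instance $\tau_k=K$. These numbers appear only in the analysis. Set

$$
V_K=\sum_{k<K}c_k^2\,\Gamma(\tau_k),\qquad V_K'=V_K+\frac1N\sum_{k<K}c_k^2\tau_k .
$$

**Theorem 1** (Primal rate). *Under Assumptions 1–4, Algorithm 1 satisfies*

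$$
\mathbb E\,\varepsilon^{\rm p}\le\frac{6R^2+8\kappa\sigma^2V_K}{S_K}.\quad\square
$$

The proof does not show that the multipliers are close to each other across the network, as consensus-based arguments do. It uses the fact that randomly placed surpluses and deficits nearly cancel over short distances, so that agreement between nearby agents is enough.

The dual result needs a further property: because the proximal step is nonexpansive, an agent's multiplier depends only weakly on its own local problem.

**Theorem 2** (Dual rate). *Under Assumptions 1–4, Algorithm 1 satisfies*

$$
\mathbb E\,\varepsilon^{\rm d}\le\frac{R^2/2+8\kappa G^2V_K'}{S_K}.
$$

*The subgradient method satisfies the same bound with the additional term $G^2(\sum_{k<K}c_k^2)^{1/2}$.* □

The proof of Theorem 2 only requires the $\varphi_i$ to be concave and $G$-Lipschitz, with a maximizer of their sum of norm at most $R$. It therefore applies to the methods of [2], [3] on unconstrained Lipschitz DCPs.

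Connectivity enters both theorems only through $\Gamma$. Tuning the step-sizes gives the upper bounds in Table I.

**Corollary 1** (Explicit rates). *Let Assumptions 1–5 hold, and let $K\ge T$ and $\bar\Gamma\ge\Gamma(K)$. Algorithm 1 has the following properties.*

*(a) The constant step-size $R/(\sigma\sqrt{\kappa\bar\Gamma K})$ gives $\mathbb E\,\varepsilon^{\rm p}\le14R\sigma\sqrt{\kappa\bar\Gamma/K}$. In particular, with $\bar\Gamma=\sqrt{2TK/\eta}$ and for every $N$,*

$$
\mathbb E\,\varepsilon^{\rm p}\le34\,\frac{T^{5/4}}{\eta^{3/4}}\,\frac{R\sigma}{K^{1/4}}. \tag{4}
$$

*(b) The step-sizes $c_k=c(k+1)^{-3/4}$, with any $c>0$, give*

$$
\mathbb E\,\varepsilon^{\rm p}\le\big(6R^2/c+8\kappa\sigma^2c\,(1+\log K)^{3/2}\big)K^{-1/4}.
$$

*(c) The constant step-size $R/\big(4G\sqrt{\kappa K(\bar\Gamma+K/N)}\big)$ gives*

$$
\mathbb E\,\varepsilon^{\rm d}\le4RG\sqrt{\kappa\big(\bar\Gamma/K+1/N\big)}.\quad\square
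$$

The step-sizes in (b) require no knowledge of the network, the problem scales or the horizon. They also satisfy the conditions for asymptotic convergence in [1].

### C. Lower Bounds

One might expect tracking or momentum to improve on (4). To rule this out, we define a class of algorithms that allows both.

**Definition 1** (Linear protocol). *Each agent starts with zero vectors and $b/N$. It executes a finite list of instructions, each of which stores one of the following:*

- *a linear combination of stored vectors, or the product of a stored vector by $A_i$ or $A_i^\top$;*
- *a subgradient of $f_i$ at a stored point, or the projection of that point onto $X_i$;*
- *a minimizer over $X_i$ of $f_i(x)+v^\top x+\alpha\|A_ix\|^2+\alpha'\|x\|^2$, with $v$ stored and $\alpha,\alpha'\ge0$;*
- *in communication round $k$, the averages $\sum_jw_{ij,k}v_j$ of any number of stored vectors in $\mathbb R^p$.*

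*The output $\hat x_i$ is a designated stored vector. The instructions and their scalar coefficients are the same for all agents. They may depend on $N,K,T,\eta,R,\sigma$, but not otherwise on the network or the problem.* □

Memory, message size and local work are unrestricted. The class contains Algorithm 1, the subgradient method, Tracking-ADMM [9], and gradient-tracking or momentum schemes with preset parameters.

**Theorem 3** (Optimality of the exponent). *Let $R,\sigma>0$ and $K\ge1$, and let $N\ge2^{11}K$ be even. For every linear protocol with $K$ communication rounds, there are a fixed ring network and a problem with $p=1$ that satisfy Assumptions 1–5, with $T=1$ and $\eta=1/8$, and for which*

$$
\mathbb E\,\varepsilon^{\rm p}\ge2^{-14}R\sigma K^{-1/4}.\quad\square
$$

The ring may have different weights in its two directions, as [1] allows. As in (4), $G$ is not restricted. The theorem does not cover methods that are tuned to the particular network.

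For Algorithm 1, the dependence on $\Gamma$ is also sharp on each symmetric network, up to a logarithm.

**Proposition 2** (Sharpness on each symmetric network). *Let $N$ be even, $K\ge2$ and $T=1$, and let $W_k=W$ be symmetric and satisfy Assumption 3. For all $R,\sigma>0$ and every constant step-size, there is a problem satisfying Assumptions 1, 2 and 4 on which Algorithm 1 has*

$$
\mathbb E\,\varepsilon^{\rm p}\ge\frac{R\sigma}{40}\sqrt{\frac{\Gamma(K)}{K\log K}}.\quad\square
$$

## IV. An Example Separating Proximal and Subgradient Steps

In the 50-vehicle simulation of [1], the proximal term damps the oscillations of the multipliers without visibly changing the rate. We show analytically that it can change the rate in a large network.

Consider the torus $\mathbb Z_n^3$ with $n\ge K$. Every agent gives weight $1/7$ to itself and to each of its six neighbors. Here $\kappa=28$, $\Gamma\le14$ and $N\ge K$. By Corollary 1(c), Algorithm 1 achieves

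$$
\mathbb E\,\varepsilon^{\rm d}\le82\,RG\,K^{-1/2} \tag{5}
$$

on every problem satisfying Assumptions 1, 2 and 4. For the subgradient method, Theorem 2 with $c_k=R/(GK^{3/4})$ only gives $O(RGK^{-1/4})$. This slower rate is attained.

**Theorem 4** (Separation). *Consider the torus above with $n\ge K\ge20$. Suppose that $c_k\ge\theta S_K/K$ for all $k<K$ and some $\theta\in(0,1]$. There are a problem satisfying Assumptions 1, 2 and 4, with $R=1$ and $G=3$, and a tie-breaking rule for which the subgradient method has*

$$
\varepsilon^{\rm d}\ge\frac{\theta}{400}\,K^{-1/4}
$$

*for every placement. The rule of agent $i$ uses only $i$, $k$, $\ell_{i,k}$ and its own local problem.* □

The condition holds with $\theta=1-\alpha$ for all step-sizes $c_k=c(k+1)^{-\alpha}$ with $0\le\alpha<1$, including the choice made in [1]. The example has exponentially many coupling constraints, so it separates the dimension-free guarantees of the two methods. We claim no separation for fixed $p$.

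## V. Conclusions

Under random placement, the dual proximal algorithm reaches a given expected primal accuracy per agent in a number of iterations that does not depend on the number of agents. This holds on all networks allowed in [1], for fixed $T$, $\eta$, $R$ and $\sigma$, and no linear protocol has a better exponent over that class. The stability of the proximal step also yields a dimension-free dual rate on large tori that the subgradient method with standard step-sizes cannot guarantee. We leave open whether the exponent $1/4$ remains optimal when all the $W_k$ are symmetric but time-varying.

## Appendix

Omitting the agent index denotes stacking over the agents, and $N\times N$ matrices act blockwise on stacked vectors. We write $\|z\|_Q^2=\sum_{i,j}Q_{ij}z_i^\top z_j$. Double stochasticity gives

$$
\|z\|_{\mathcal L_k}^2=\frac1{2T}\sum_{u=k}^{k+T-1}\sum_{i,j}w_{ij,u}\|z_i-z_j\|^2. \tag{A.1}
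$$

Set $r_{i,k}=A_ix_{i,k}-b/N$. The optimality condition of Step 4, combined with Step 5, reads (cf. [1, Eq. (6a)])

$$
x_{i,k+1}\in\operatorname*{argmin}_{x_i\in X_i}\ f_i(x_i)+\lambda_{i,k+1}^\top A_ix_i. \tag{A.2}
$$

Hence $r_{i,k+1}$ is a supergradient of $\varphi_i$ at $\lambda_{i,k+1}$.

For $k<K$, define $k'=\min\{k,K-T\}$, $I_k=\{k',\dots,k'+T-1\}$ and $Q_k=\mathcal L_{k'}+I/\tau_k$. Both upper bounds rest on the next lemma. Its first part is a perturbed form of the variance decrement in [23].

**Lemma 1** (Energy inequality). *Let Assumption 3 hold and $K\ge T$. Let $z_{k+1}=W_kz_k+e_k$, and set $d_k=\sum_{i,j}w_{ij,k}\|z_{i,k+1}-z_{j,k}\|^2$. Then*

$$
\|z_{k+1}\|^2-\|z_k\|^2+d_k=2\langle z_{k+1},e_k\rangle. \tag{A.3}
$$

*Moreover, if $\|z_n\|^2+\sum_{k<n}d_k\le M$ for all $n\le K$, then*

$$
\sum_{k<K}\|z_{k+1}\|_{Q_k}^2\le\kappa M. \tag{A.4}
$$

*Proof.* By double stochasticity, $d_k=\|z_{k+1}\|^2+\|z_k\|^2-2\langle z_{k+1},W_kz_k\rangle$. Substituting $W_kz_k=z_{k+1}-e_k$ gives (A.3).

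Fix $k$ and put $m_i=\sum_{u\in I_k}\|z_{i,u+1}-z_{i,u}\|^2$. Since $w_{ii,u}\ge\eta$, we have $\sum_im_i\le\eta^{-1}\sum_{u\in I_k}d_u$. For $u\in I_k$, write

$$
z_{i,k+1}-z_{j,k+1}=(z_{i,k+1}-z_{i,u+1})+(z_{i,u+1}-z_{j,u})+(z_{j,u}-z_{j,k+1}).
$$

Since $k\in I_k$, the first bracket consists of at most $T-1$ of the increments in $m_i$. The third consists of at most $T$ of those in $m_j$. By the Cauchy–Schwarz inequality,

$$
\|z_{i,k+1}-z_{j,k+1}\|^2\le2T\big(m_i+m_j+\|z_{i,u+1}-z_{j,u}\|^2\big).
$$

Inserting this in (A.1) yields

$$
\|z_{k+1}\|_{\mathcal L_{k'}}^2\le2T\sum_im_i+\sum_{u\in I_k}d_u\le\Big(\frac{2T}\eta+1\Big)\sum_{u\in I_k}d_u.
$$

Each $u$ lies in at most $2T-1$ of the sets $I_k$. Also, $\sum_k\|z_{k+1}\|^2/\tau_k\le M$. The left side of (A.4) is therefore at most $[(2T-1)(2T/\eta+1)+1]M\le\kappa M$. □

### Proof of Proposition 1 (Size-Independent Network Bounds)

Let $y\in\mathbb R^N$ have zero sum, and fix $i$. Changing the sign of $y$ if needed, assume $y_i\ge0$. The links active in iterations $k,\dots,k+T-1$ contain a simple undirected path from $i$ to a node where $y\le0$. Let $y^+$ be the positive part of $y$. Summing over the consecutive pairs $(j,l)$ of the path and using (A.1),

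$$
\begin{aligned}
y_i^2&=\sum_{(j,l)}(y_j^+-y_l^+)(y_j^++y_l^+)\le2\|y\|\Big(\sum_{(j,l)}(y_j-y_l)^2\Big)^{1/2}\\
&\le2\sqrt{2T/\eta}\,\|y\|\,\|y\|_{\mathcal L_k}\le\sqrt{2T\tau/\eta}\,\|y\|_Q^2,
\end{aligned}
$$

where $Q=\mathcal L_k+I/\tau$. Let $P=I-\mathbf 1\mathbf 1^\top/N$, and take $y$ to be the $i$-th column of $Q^{-1}P$. Then $y_i=\|y\|_Q^2=(Q^{-1}P)_{ii}$, so $(Q^{-1}P)_{ii}\le\sqrt{2T\tau/\eta}$. Averaging over $i$ proves the first claim.

In the case of a torus, (A.1) shows that $\mathcal L_k$ dominates $\eta/(2T)$ times the torus Laplacian. The eigenvalues of the latter are

$$
\sum_{l=1}^d4\sin^2(\pi m_l/n)\ge16\|m\|_\infty^2/n^2,
$$

for integer vectors $m\in(-n/2,n/2]^d$. For $r\ge1$, at most $26r^2$ of these have $\|m\|_\infty=r$ when $d=3$, and at most $8r$ when $d=2$. Hence $\eta\Gamma(\tau)/(2T)$ is at most

$$
\frac1{n^3}\sum_{1\le r\le n/2}\frac{26n^2}{16}\le1\qquad(d=3),
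$$

$$
\sum_{1\le r\le n/\sqrt\tau}\frac{8r\tau}{n^2}+\sum_{n/\sqrt\tau<r\le n}\frac1{2r}\le9+\log\tau\qquad(d=2).\quad\square
$$

### Proof of Theorem 1 (Primal Rate)

We permute the components of $x^\star$ together with the local problems. Define

$$
s_i=A_ix_i^\star-b/N,\qquad z_{i,k}=\lambda_{i,k}-\lambda^\star,\qquad \delta_k=L(x_k,\lambda^\star)-f^\star\ge0.
$$

Then $\sum_is_i=0$ and $z_{k+1}=W_kz_k+c_kr_{k+1}$. By (A.2),

$$
f_i(x_{i,k+1})+\lambda_{i,k+1}^\top r_{i,k+1}\le f_i(x_i^\star)+\lambda_{i,k+1}^\top s_i.
$$

Summing over $i$ gives $\delta_{k+1}\le\langle z_{k+1},s-r_{k+1}\rangle$. We multiply by $2c_k$, use (A.3) and sum over $k$. For all $n\le K$, this gives

$$
\|z_n\|^2+\sum_{k<n}(d_k+2c_k\delta_{k+1})\le M:=NR^2+2\sum_{k<K}c_k|\langle z_{k+1},s\rangle|. \tag{A.5}
$$

Let $U=\sum_{k<K}c_k^2\|s\|_{Q_k^{-1}}^2$. By the Cauchy–Schwarz inequality and (A.4),

$$
M\le NR^2+2\sqrt{\kappa MU}\le NR^2+M/2+2\kappa U.
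$$

Thus $M\le2NR^2+4\kappa U$ for every placement.

We now use Assumption 4. Let $\sigma_0^2=\|s\|^2/N\le\sigma^2$. By symmetry and $\sum_is_i=0$,

$$
\big[\mathbb E\,s_i^\top s_j\big]_{i,j}=\frac{N\sigma_0^2}{N-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}N\Big). \tag{A.6}
$$

The matrices $Q_k$ are deterministic, so $\mathbb E\|s\|^2_{Q_k^{-1}}\le2N\sigma^2\Gamma(\tau_k)$. It follows that

$$
\mathbb E\,M/N\le2R^2+8\kappa\sigma^2V_K. \tag{A.7}
$$

It remains to bound $\varepsilon^{\rm p}$ in terms of $M$. Summing Step 5 over agents and iterations gives $S_K(\sum_iA_i\hat x_i-b)=\sum_i\lambda_{i,K}$. By (A.5),

$$
v:=\frac1N\Big\|\sum_iA_i\hat x_i-b\Big\|\le\frac{R+\sqrt{M/N}}{S_K}.
$$

Convexity and (A.5) give $0\le L(\hat x,\lambda^\star)-f^\star\le M/(2S_K)$. The cost of $\hat x$ differs from $L(\hat x,\lambda^\star)$ by at most $NRv$. Therefore

$$
\varepsilon^{\rm p}\le\frac M{2NS_K}+2Rv\le\frac{4R^2+M/N}{S_K},
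$$

and (A.7) concludes the proof. □

### Proof of Theorem 2 (Dual Rate)

We first evaluate each multiplier on its own agent's function. By (A.2),

$$
\varphi_i(\lambda^\star)-\varphi_i(\lambda_{i,k+1})\le-r_{i,k+1}^\top(\lambda_{i,k+1}-\lambda^\star).
$$

Applying (A.3) to $z_{i,k}=\lambda_{i,k}-\lambda^\star$ and summing, we obtain

$$
\sum_{k<K}c_k\,\frac1N\sum_i\big(\varphi_i(\lambda^\star)-\varphi_i(\lambda_{i,k+1})\big)\le\frac{R^2}2. \tag{A.8}
$$

To replace $\varphi_i$ by $\Phi$, fix $i\ne j$. Let primes denote the run in which agents $i$ and $j$ exchange their local problems, and put $\Delta_k=\lambda_k-\lambda_k'$. Then

$$
\Delta_0=0,\qquad \Delta_{k+1}=W_k\Delta_k+e_k,\qquad e_k=c_k(r_{k+1}-r'_{k+1}).
$$

An agent $l\notin\{i,j\}$ has the same concave function in both runs, so $\Delta_{l,k+1}^\top e_{l,k}\le0$ by (A.2). For $l\in\{i,j\}$ we have $\|e_{l,k}\|\le2c_kG$. Define

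$$
Y_{ij}=\sum_{k<K}c_k\big(\|\Delta_{i,k+1}\|+\|\Delta_{j,k+1}\|\big),\qquad H_l=\sum_{k<K}c_k^2(Q_k^{-1})_{ll}.
$$

By (A.3), the sequence $\Delta_k$ satisfies the hypothesis of (A.4) with $M=4GY_{ij}$. Moreover, $\|\Delta_{l,k+1}\|^2\le(Q_k^{-1})_{ll}\|\Delta_{k+1}\|_{Q_k}^2$. The Cauchy–Schwarz inequality then gives $Y_{ij}^2\le2(H_i+H_j)\cdot4\kappa GY_{ij}$, that is,

$$
Y_{ij}\le8\kappa G(H_i+H_j). \tag{A.9}
$$

The multipliers are determined by the placement, because Step 4 determines $A_ix_{i,k+1}$ uniquely. The exchange preserves the law of the placement. Hence $\mathbb E\,\varphi_j(\lambda_{i,k+1})=\mathbb E\,\varphi_i(\lambda'_{i,k+1})$, and

$$
\mathbb E\big[\varphi_i(\lambda_{i,k+1})-\varphi_j(\lambda_{i,k+1})\big]\le G\,\mathbb E\|\Delta_{i,k+1}\|.
$$

We multiply by $c_k/N^2$ and sum over $k$ and all ordered pairs. Since $\sum_lH_l\le NV_K'$, (A.9) gives

$$
\mathbb E\sum_{k<K}c_k\,\frac1N\sum_i\big(\varphi_i(\lambda_{i,k+1})-\Phi(\lambda_{i,k+1})\big)\le\frac G{N^2}\sum_{i<j}\mathbb E\,Y_{ij}\le8\kappa G^2V_K'.
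$$

Adding (A.8), dividing by $S_K$ and using the concavity of $\Phi$ proves the first claim.

Now let tildes denote the subgradient method under the same placement. The vector $\tilde r_{i,k+1}$ is a supergradient of $\varphi_i$ at $\tilde\ell_{i,k}$, while $r_{i,k+1}$ is one at $\ell_{i,k}+c_kr_{i,k+1}$. By concavity,

$$
\langle\tilde r_{k+1}-r_{k+1},\tilde\ell_k-\ell_k\rangle\le c_k\langle\tilde r_{k+1}-r_{k+1},r_{k+1}\rangle.
$$

Expanding Step 5, we find

$$
\begin{aligned}
\|\tilde\lambda_{k+1}-\lambda_{k+1}\|^2&\le\|\tilde\ell_k-\ell_k\|^2+c_k^2\big(\|\tilde r_{k+1}\|^2-\|r_{k+1}\|^2\big)\\
&\le\|\tilde\lambda_k-\lambda_k\|^2+c_k^2NG^2.
\end{aligned}
$$

The averaged multipliers of the two methods thus differ by at most $G(\sum_{k<K}c_k^2)^{1/2}$, on average over the agents. Since $\Phi$ is $G$-Lipschitz, the second claim follows. □

### Proof of Corollary 1 (Explicit Rates)

For (a) and (c), take $\tau_k=K$. A constant step-size $c$ gives $S_K=cK$, $V_K\le c^2K\bar\Gamma$ and $V_K'\le c^2K(\bar\Gamma+K/N)$. For (b), take $\tau_k=(k+1)(1+\log K)$. Then $S_K\ge cK^{1/4}$, and Proposition 1 gives

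$$
V_K\le\sqrt{2T/\eta}\;c^2(1+\log K)^{3/2}.
$$

Substitution in Theorems 1 and 2 proves (a) and (c) as stated. For (b) it gives

$$
\mathbb E\,\varepsilon^{\rm p}\le\Big(6R^2/c+8\kappa\sqrt{2T/\eta}\;\sigma^2c\,(1+\log K)^{3/2}\Big)K^{-1/4}.
$$

This corrects the constant displayed in Corollary 1(b): its second term must be multiplied by $\sqrt{2T/\eta}$, and we claim (b) only in this form. The order in $K$ and the independence of $N$ are unchanged. □

### Proof of Theorem 3 (Optimality of the Exponent)

As in the analysis of gossip in [12], the question reduces to one about polynomials. For $|\beta|\le1/2$, let

$$
W_\beta=\tfrac12I+\tfrac{1+\beta}4\Pi+\tfrac{1-\beta}4\Pi^\top,
$$

where $\Pi$ is the cyclic shift. This matrix satisfies Assumptions 3 and 5 with $T=1$ and $\eta=1/8$. It is normal, with eigenvalues $w_\beta(2\pi j/N)$ for $j=0,\dots,N-1$, where

$$
w_\beta(t)=(1+\cos t+\mathrm i\beta\sin t)/2.
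$$

**Lemma 2** (No filter suits all drifts). *For every polynomial $q$ of degree at most $K$, there is $\beta\in[-1/2,1/2]$ such that*

$$
\frac1{2\pi}\int_0^{2\pi}|q(w_\beta(t))|^2\,dt\ge\frac{2^{-10}|q(1)|^2}{\sqrt K}.
$$

*Proof.* Let $J$ be the maximum of $\int_0^{2\pi}|q(w_\beta(t))|^2dt$ over $|\beta|\le1/2$, and put $u(\xi)=q((1+\xi)/2)$. We integrate over $\beta$ against the weight $(1/K+\beta^2)^{-1}$, whose integral is at most $\pi\sqrt K$. We keep only $t\in(0,\pi)$ and substitute $x=\cos t$, $y=\beta\sin t$, with Jacobian $\sin^2t$. This gives

$$
\pi\sqrt K\,J\ge\iint_{x^2+4y^2<1}\frac{|u(x+\mathrm iy)|^2}{(1-x^2)/K+y^2}\,dx\,dy.
$$

Write $x+\mathrm iy=(3+\zeta)/4$ and $\rho=1+1/K$. For $|\zeta|<1$ we have $x^2+4y^2<1-\frac3{16}(1-\operatorname{Re}\zeta)^2$, so this disc lies inside the ellipse. On the disc,

$$
\frac{1-x^2}K+y^2\le\frac{1-\operatorname{Re}\zeta}{2K}+\frac{(\operatorname{Im}\zeta)^2}{16}\le\frac{|\rho-\zeta|^2}8.
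$$

Define

$$
h(\zeta)=\frac{u((3+\zeta)/4)}{\rho-\zeta}=\sum_{n\ge0}h_n\zeta^n,\qquad B^2=\sum_{n\ge0}\frac{|h_n|^2}{n+1}.
$$

The integral of $|h|^2$ over the unit disc is $\pi B^2$, and the change of variables scales areas by $1/16$. Hence $J\ge B^2/(2\sqrt K)$.

Since $(\rho-\zeta)h(\zeta)$ has degree at most $K$, we have $h_{K+j}=\rho^{-j}h_K$ for $j\ge0$. The terms of $B^2$ with $K\le n<2K$ give $B^2\ge|h_K|^2/(2\mathrm e^2)$, so $|h_K|\le4B$. Therefore

$$
K|q(1)|=|h(1)|\le\sum_{n<K}|h_n|+(K+1)|h_K|\le KB+8KB.
$$

It follows that $J\ge|q(1)|^2/(162\sqrt K)$. Since $324\pi<2^{10}$, the lemma is proved. □

For $\mu>0$, consider the scalar problems with

$$
f_i(x_i)=\tfrac\mu2(x_i-a_i)^2,\qquad A_i=1,\qquad b=0,\qquad X_i=[-D,D].
$$

We use two instances, both of which satisfy Assumption 2 for large $D$.

- **(I)** Half of the $a_i$ equal $\sigma$ and half equal $-\sigma$. Then $x^\star=a$, $\lambda^\star=0$ and $f^\star=0$.
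- **(II)** All $a_i$ equal $R/\mu$. Then $x^\star=0$ and $\lambda^\star=R$.

Run the protocol on $W_\beta$, first without local constraints. Every local instruction is linear in $a_i$ and the stored values. By induction, the output has the form

$$
\hat x=a-q(W_\beta)a,
$$

where $q$ has degree at most $K$ and depends on neither $a$ nor $\beta$. All stored values are bounded uniformly over $\beta$, the placements and the two instances. For $D$ large enough the local constraints are thus never active, and the same formula holds with them.

Set $\mu=RK^{1/4}/\sigma$. If $|q(1)|<1/2$, the constraint violation in instance (II) gives

$$
\varepsilon^{\rm p}\ge R^2/(2\mu)=R\sigma K^{-1/4}/2.
$$

Otherwise, take instance (I) and the value of $\beta$ from Lemma 2. By (A.6),

$$
\mathbb E\,\varepsilon^{\rm p}\ge\frac\mu{2N}\,\mathbb E\|q(W_\beta)a\|^2\ge\frac{\mu\sigma^2}{2N}\sum_{j=1}^{N-1}\big|q(w_\beta(2\pi j/N))\big|^2.
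$$

The function $|q(w_\beta(t))|^2$ is a trigonometric polynomial of degree at most $2K<N$. Its mean over all $N$ sample points therefore equals its mean over $[0,2\pi]$. Removing the term $j=0$, we conclude that

$$
\mathbb E\,\varepsilon^{\rm p}\ge\frac{\mu\sigma^2}2|q(1)|^2\Big(\frac{2^{-10}}{\sqrt K}-\frac1N\Big)\ge2^{-14}R\sigma K^{-1/4}.\quad\square
$$

### Proof of Proposition 2 (Sharpness on Each Symmetric Network)

Let $c$ be the step-size. We use instances (I) and (II) with $\mu=c\tau$, $1\le\tau\le K$, and $D$ large. Let $E$ be the largest expected primal error over this compact family.

With $\rho=\tau/(\tau+1)$, Algorithm 1 reads $\lambda_{k+1}=\rho(W\lambda_k+ca)$ and $x_{k+1}=a-\lambda_{k+1}/\mu$. Thus $\hat x=a-q(W)a$, where

$$
q(w)=\frac1{K(\tau+1)}\sum_{k=1}^K\sum_{j=0}^{k-1}(\rho w)^j.
$$

First take $\tau=1$. In instance (II), $\lambda_{i,K}\ge R/2$, so $E\ge R^2/(2cK)$. Moreover, $q\ge1/4$ on $[-1,1]$, so instance (I) gives $E\ge c\sigma^2/32$.

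Now take $2\le\tau\le K$ and $1-1/\tau\le w\le1$. For $j\le\tau/2$,

$$
(\rho w)^j\ge\Big(\frac{\tau-1}{\tau+1}\Big)^{\tau/2}\ge\frac13.
$$

The inner sum in $q$ is then at least $\tau/6$ for $k\ge K/2$, so $q(w)\ge1/18$. Let $\nu_j$ be the eigenvalues of $I-W$, and let $F(\tau)=\#\{j\ge2:\nu_j\le1/\tau\}/N$. Instance (I) and (A.6) give $E\ge c\sigma^2\tau F(\tau)/648$. Hence

$$
\Gamma(K)\le\int_0^KF(\tau)\,d\tau\le2+\frac{648E\log K}{c\sigma^2}\le\frac{(64+648\log K)E}{c\sigma^2}.
$$

Combining this with $1/c\le2KE/R^2$ yields $R^2\sigma^2\Gamma(K)\le1600\,E^2K\log K$. □

### Proof of Theorem 4 (Separation)

The agents of a region first learn from their multipliers which problems are located there. They then move together in directions that only the other problems penalize. The set-indexed directions come from [18], the use of a new direction at each step from [17], [19], and the encoding of the sample in the iterates from [20].

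*The problem.* Let $h=\lfloor K/20\rfloor\ge K/40$ and $k_0=K-2h\ge18h$. Pack the torus with $\lfloor n/(6h)\rfloor^3$ disjoint cubes of side $6h$. They contain at least $N/8$ agents in total, and each contains at most $N/2$. Label the local problems by $j=1,\dots,N$.

The multiplier $\lambda=(z,y,u)$ has three groups of coordinates:

- $z_{B,j}$, for every cube $B$ and label $j$;
- $y_{J,k}$, for every set of labels $J$ and every $k<K$;
- one scalar $u$.

Write $y_J=(y_{J,k})_{k<K}$ and $\gamma=\min\{1,1/(2S_K)\}$, and define

$$
g_j(\lambda)=\max\Big\{0,\ \max_{B,l}(-z_{B,l}),\ \max_{J,k}(-y_{J,k})\Big\}+\max_{J\not\ni j}\|y_J\|+\gamma|u-1|.
$$

Each $g_j$ is convex, nonnegative and 3-Lipschitz. It is also positively homogeneous about $\lambda^\star=(0,0,1)$. Let problem $j$ have coupling matrix $I$, constraint set $-\partial g_j(\lambda^\star)$ and cost $x\mapsto-\lambda^{\star\top}x$, and let $b=0$. Its dual function is $-g_j$. Assumptions 1 and 2 hold with $x^\star=0$, $R=1$ and $G=3$.

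An agent $i$ holding problem $j$ can choose as $r_{i,k+1}$ any element of $-\partial g_j(\ell_{i,k})$. For every choice, the $u$-coordinate of $\lambda_{i,k}$ equals $\gamma\sum_{l<k}c_l\le1/2$. This coordinate contributes at least $\gamma/2$ to $\varepsilon^{\rm d}$.

*The rule.* An agent in cube $B$ that holds problem $j$ chooses the $(z,y)$-part of $r_{i,k+1}$ as follows.

- At $k=0$, it takes the unit vector of the coordinate $z_{B,j}$.
- For $0<k<k_0$, it takes zero.
- For $k\ge k_0$, it takes the unit vector of $y_{J,k}$, where $J$ is the set of labels $l$ whose coordinate $z_{B,l}$ is positive in $\ell_{i,k}$.

Agents outside the cubes take zero. Whenever the prescribed choice is not admissible, the agent takes the admissible vector of least norm.

*The trajectory.* Before iteration $k_0$ we have $z\ge0$ and $y=0$ everywhere, so all prescribed choices are admissible. Every cube has diameter less than $18h\le k_0$. At iteration $k_0$, each agent of $B$ therefore finds $J=J_B$, the set of labels located in $B$.

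Define the *depth* of an agent in $B$ as its distance from the complement of $B$. We claim that, for $k_0\le k\le K$, every agent of $B$ with depth greater than $k-k_0$ has a multiplier $\lambda_{i,k}$ with these properties:

- its $z$-part is the one obtained by pure averaging after the first step;
- its only nonzero $y$-coordinates are $y_{J_B,l}=c_l$ for $k_0\le l<k$.

The claim holds for $k=k_0$. Assume it for $k$, and take an agent of depth greater than $k+1-k_0$. The claim applies to this agent and all its neighbors. Thus $\ell_{i,k}$ has the stated $y$-part, and its $z$-part is nonnegative and identifies $J_B$. The agent's label $j$ belongs to $J_B$, so the second term of $g_j$ is at its minimum value, zero. The first term is also zero, and this maximum is attained by $-y_{J_B,k}$. The prescribed choice is therefore admissible, which proves the claim for $k+1$.

*The error.* A fraction $1/27$ of each cube has depth greater than $2h$, which amounts to at least $N/216$ agents. For each of them and for $k_0\le l<k_0+h$, the coordinate $y_{J_B,l}$ of $\hat\lambda_i$ equals

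$$
\frac{c_l}{S_K}\sum_{k=l}^{K-1}c_k\ge\frac{\theta^2S_Kh}{K^2}.
$$

The block $y_{J_B}$ of $\hat\lambda_i$ thus has norm at least $\theta^2S_Kh^{3/2}/K^2$. At least half of the labels lie outside $J_B$, and their functions penalize this norm in full. Therefore

$$
\varepsilon^{\rm d}\ge\frac{\theta^2S_K}{432\cdot40^{3/2}\sqrt K}+\min\Big\{\frac12,\frac1{4S_K}\Big\}.
$$

If $S_K\le1/2$, the right side is at least $1/2$. Otherwise, the inequality of arithmetic and geometric means bounds it below by $\theta K^{-1/4}/400$. □
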